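# Minimax rates for censored regression with outliers under smooth covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many outliers can be tolerated in right-censored linear regression when the censoring depends on the covariates in an unknown way. The target is the best linear predictor of a bounded duration. The $d$ covariates are bounded, the probability of being at risk at the horizon is bounded below, and the law of the data is Hölder smooth of known order $s$ in the covariates. With a known bound $k$ on the number of arbitrary outliers among $n$ records, the minimax rate is
$$n^{-1/2}+n^{-4s/(4s+d)}+(k/n^2)^{2s/(2s+d)}+k/n .$$
The bounds match up to constants, except for a logarithmic factor when $s\le d/4$ and $k=n^{1-2s/d+o(1)}$. If $s>d/4$, an estimator attains the efficiency bound despite $o(\sqrt n)$ outliers. If $s<d/4$, the third term shows that the rate is not the uncontaminated rate plus the proportion of outliers: only $O(n^{4s/(4s+d)})$ outliers are free. This term persists in Huber's model, up to a factor $n^{o(1)}$. It disappears when the outliers are i.i.d. shifts of the duration.

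## 1. Introduction

Let $T_i$ be a transformed duration, restricted to a horizon and scaled to lie in $[0,1]$. Let $X_i\in[0,1]^d$ be a vector of covariates and put $R(x)=(1,x^\top)^\top$. The parameter of interest is the coefficient $\beta$ in
$$T_i=R(X_i)^\top\beta+\xi_i,\qquad \mathbb E[R(X_i)\xi_i]=0,\qquad i=1,\dots,n. \tag{1}$$
A censoring time $C_i\ge0$ reduces each record to $(X_i,Y_i,\delta_i)$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Some of the records are outliers.

Beyhum and Van Keilegom (2021) showed that robustness can be free in such a model. Their outliers are i.i.d. shifts $\alpha_i$ of the duration, which are nonzero with probability $\pi_\alpha$. If $\pi_\alpha$ vanishes fast enough, their penalized estimator has the limit law of the estimator of Stute (1993). They assume that censoring is independent of the covariates, and they give no lower bound.

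We ask what the exact price of outliers is when $C_i$ and $T_i$ are only independent given $X_i$. Infinite-dimensional nuisance parameters must then be learned from the contaminated data. Suppose that the law of the data is $s$-smooth in the covariates and that a positivity condition holds (Assumption 2.1). For $k$ arbitrary outliers the answer is
$$\rho(n,k)=n^{-1/2}+n^{-4s/(4s+d)}+\Big(\frac{k}{n^2}\Big)^{2s/(2s+d)}+\frac kn , \tag{2}$$
up to a logarithm near $k=n^{1-2s/d}$. Shifts of the i.i.d. type add $\pi_\alpha$ to this rate.

The first two terms of (2) form the usual rate $\rho_n$ for smooth functionals. The last is the modulus of continuity of $\beta$ in total variation. One would therefore expect $n\rho_n$ outliers to be free, so that rougher problems tolerate more of them. This is correct for i.i.d. shifts. For arbitrary outliers and $s\neq d/4$, the right number is $1/\rho_n$, so rougher problems tolerate *fewer*.

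The cause is the third term. At low smoothness, an optimal estimator corrects its bias using pairs of subjects with almost equal covariates. A partition into $K\gg n$ cells contains only about $n^2/K$ such pairs, and $k$ outliers can forge $k$ of them. Balancing the resulting error $kK/n^2$ against the bias $K^{-2s/d}$ gives the third term. We prove that no estimator avoids it.

**Related literature.** Robust estimators for censored regression were proposed by Heller (2007), Salibian-Barrera and Yohai (2008) and Locatelli et al. (2011). They assume errors independent of the covariates, which (1) does not. Beyhum and Van Keilegom (2021) work with the same target as we do. They allow unbounded durations, so our results do not contain theirs. The general procedure of Passeggeri and Reid (2022) tolerates $o(n^{1/4})$ outliers in linear regression, with an inflated variance. Čížek and Čížková (2026) study breakdown points of double machine learning.

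Without outliers, covariate-dependent censoring is handled by conditional Kaplan–Meier estimators (Beran, 1981; Akritas, 1996) or by doubly robust methods (Rubin and van der Laan, 2007; Westling et al., 2024). With nuisance estimates of rate $n^{-s/(2s+d)}$, the usual product condition for the latter requires $s>d/2$. The threshold $d/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Robins et al. (2009, 2017) established it for outcomes missing at random. We are not aware of an earlier estimator attaining it under continuous-time censoring, even for $k=0$. Our construction combines the third-order expansion of Kerkyacharian and Picard (1996), undersmoothing with sample splitting (Newey and Robins, 2018) and the generalized jackknife (Schucany et al., 1971).

Chen et al. (2016) show that in many problems the contaminated rate is the uncontaminated rate plus the modulus of continuity. Exceptions are known in testing (Acharya et al., 2021; Canonne et al., 2023). The closest precedent for our third term is the interaction that Acharya et al. found in identity testing for discrete distributions. Diakonikolas et al. (2026) show, in uncensored regression, that clean covariates can change the minimax rate.

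**Outline.** Section 2 gives the estimators and the results. Section 3 discusses computation and other functionals. The proofs are in the Appendix.

**Notation.** Let $\mathcal O=[0,1]\times\{0,1\}$. The finite signed measures on $\mathcal O$ form a Banach space $\mathcal M$ under the total variation norm $\|\cdot\|$, and $e_o$ is the point mass at $o$. We write $D^jG(q)[\nu_1,\dots,\nu_j]$ for Fréchet derivatives and $|\cdot|_2$ for the Euclidean norm. Constants implied by $\lesssim$ and $\asymp$ depend only on $s,d,A,\kappa$ and on tuning constants that are fixed as $n$ grows. Throughout, $n$ is sufficiently large.

## 2. Estimation results

### 2.1. Probabilistic framework

The clean records $Z_i=(X_i,O_i)$, with $O_i=(Y_i,\delta_i)$, are i.i.d. The covariates have an unknown density $f$. The law of a record is described by
$$p(x)=f(x)\,\mathbb P(O_i\in\cdot\mid X_i=x)\in\mathcal M .$$
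We allow two kinds of outliers.

* **Shifts.** Before censoring, $T_i$ is replaced by $T_i+\alpha_i$. The vectors $(X_i,T_i,C_i,\alpha_i)$ are i.i.d. and $\mathbb P(\alpha_i\ne0)\le\pi_\alpha$.
* **Arbitrary outliers.** An adversary then inspects the whole sample and replaces at most $k\le n$ records.

Reported values of $X_i$ outside $[0,1]^d$, or of $Y_i$ outside $[0,1]$, are moved to the nearest point of these sets.

### 2.2. Main estimator

We have $\beta=\Sigma^{-1}\theta$, where $\Sigma=\mathbb E[R(X_i)R(X_i)^\top]$ and $\theta=\mathbb E[R(X_i)T_i]$. The constants $s,A,\kappa$ used below are those of Assumption 2.1.

Fix a smooth function $\chi$ on $\mathbb R$, bounded together with each of its derivatives, such that $\chi(y)=1/y$ for $y\ge\kappa/2$. For $q\in\mathcal M$, put $\bar q(u)=q\{(y,\delta):y>u\}$ and
$$\Phi(q)=\sum_{j\ge0}\int_{u_1<\dots<u_j<t}t\;q(dt,1)\prod_{l=1}^j\chi(\bar q(u_l))\,q(du_l,0). \tag{3}$$
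This extends the Kaplan–Meier mean to signed measures. Lemma A.1 shows that $\theta=\int R(x)\Phi(p(x))\,dx$.

For $K$ a power of $2^d$, split $[0,1]^d$ into $K$ equal cubes, called $K$-cubes. Let $\Pi_K(x,x')$ be the kernel of the $L^2(dx)$ projection onto functions that are polynomials of degree at most $s$ on each cube. For a set of indices $I$, define
$$\hat p_{K,I}(x)=\frac1{|I|}\sum_{i\in I}\Pi_K(x,X_i)\,e_{O_i}.$$
We also use an unsmoothed version $\hat p_{\infty,I}$. It only appears inside integrals of linear forms $H(x)$, with the meaning
$$\int H(x)[\hat p_{\infty,I}(x)]\,dx=\frac1{|I|}\sum_{i\in I}H(X_i)[e_{O_i}].$$

The estimator depends on a resolution $K_0$ and an integer $J$. It is built in three steps.

1. *Screening.* Read the records in order. Discard a record if keeping it would put more than $6An/K_0+5\log n$ records in its $K_0$-cube. Discarded records are omitted from the sums above, while the denominators $|I|$ stay unchanged.
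2. *Pilots.* Leaving out fewer than $4J$ indices, form folds $I_0,\dots,I_3$ of a common size $m$ divisible by $J$. For $j=1,\dots,J$, let $\hat q_j=\hat p_{K_0,I}$, where $I$ consists of the first $jm/J$ indices of $I_0$.
3. *Extrapolation.* Let $a_1,\dots,a_J$ solve $\sum_ja_jj^{-l}=1\{l=0\}$ for $l=0,\dots,J-1$. Compute $\sum_ja_jU_1(\hat q_j)$, where
$$U_1(q)=\int R\,\big\{\Phi(q)+D\Phi(q)[\hat p_{\infty,I_1}-q]\big\}\,dx. \tag{4}$$

Let $\hat\theta$ be the average of the results over the four cyclic relabellings of the folds, with coordinates truncated to $[-2,2]$. Let $\hat\Sigma$ be the empirical version of $\Sigma$, with any eigenvalue below $\frac\kappa2\lambda_{\min}(\int RR^\top dx)$ raised to that value. The main estimator is $\hat\beta=\hat\Sigma^{-1}\hat\theta$. It uses neither $k$ nor $\pi_\alpha$.

### 2.3. Assumptions

**Assumption 2.1.** For known $s,A,\kappa>0$, the clean data satisfy the following.

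1. $T_i$ and $C_i$ are independent given $X_i$.
2. $f(x)\,\mathbb P(Y_i=1\mid X_i=x)\ge\kappa$ for all $x$.
3. For every measurable $g:\mathcal O\to[-1,1]$, the function $x\mapsto\int g\,dp(x)$ has Hölder norm of order $s$ at most $A$.

We write $\mathcal P$ for this class of laws. The Hölder norm includes the supremum norm, so $\kappa\le f\le A$. Condition 2 is the customary requirement that subjects remain at risk at the horizon. Condition 3 holds for some $A$ if $f$ and the conditional densities of $T_i$ and $C_i$, with respect to fixed finite measures, are uniformly $s$-Hölder in $x$. No smoothness in time is needed, and ties are allowed.

**Assumption 2.2.** $K_0\asymp n^{1-\eta}$ and $J\ge2/\eta$, where $\eta$ and $J$ are fixed and $0<\eta\le4s/(4s+d)$. If $s>d/4$, then also $\eta<1-d/(4s)$.

### 2.4. Convergence results

The risk bounds below are uniform over $\mathcal P$ and over the contamination mechanisms.

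**Theorem 2.1.** *Under Assumptions 2.1 and 2.2,*
$$\mathbb E|\hat\beta-\beta|_2\lesssim n^{-1/2}+K_0^{-2s/d}+k/n+\pi_\alpha .$$

If $s>d/4$, the second term is $o(n^{-1/2})$, and inference is possible.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold for a fixed law, with $s>d/4$. Suppose that $k+n\pi_\alpha=o(\sqrt n)$. Then*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1}),$$
*where $\Omega$ is given in Appendix A.2. The estimator $\hat\Omega$ defined there is consistent.*

The limit variance is the nonparametric efficiency bound of the uncontaminated problem. Wald intervals therefore keep both their level and their length. The outliers may affect covariates, durations and censoring indicators. By Theorem 2.4 below, no estimator is root-$n$ consistent uniformly over $\mathcal P$ if $s<d/4$ or $k/\sqrt n\to\infty$.

### 2.5. Second step estimator

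For $s\le d/4$, the bias $K_0^{-2s/d}$ has to be corrected. Take $\ell\ge1$ and resolutions $K_0\le K_1\le K_2$ with
$$K_2\asymp\max\Big\{K_0,\ \min\Big(n^{2d/(4s+d)},\ \big(\tfrac{n^2}{k\ell}\big)^{d/(2s+d)}\Big)\Big\},\qquad K_1\asymp\sqrt{K_0K_2}. \tag{5}$$
Extend the screening so that each $K_1$-cube keeps at most $6An/K_1+5\log n$ records and each $K_2$-cube at most $6An/K_2+\ell$. Define
$$U_2(q)=\frac12\int R\;D^2\Phi(q)\big[2\hat p_{\infty,I_1}-\hat p_{K_2,I_1}-q,\ \hat p_{K_2,I_2}-q\big]\,dx,$$
$$U_3(q)=\frac16\int R\;D^3\Phi(q)\big[3\hat p_{\infty,I_1}-2\hat p_{K_1,I_1}-q,\ \hat p_{K_1,I_2}-q,\ \hat p_{K_1,I_3}-q\big]\,dx.$$
The estimator $\tilde\beta$ is built like $\hat\beta$, with $U=U_1+U_2+U_3$ in place of $U_1$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold and take $\ell=5\log n$. Then*
$$\mathbb E|\tilde\beta-\beta|_2\lesssim\rho(n,k)+\Big(\frac{k\ell}{n^2}\Big)^{2s/(2s+d)}+\pi_\alpha .$$
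*If $s<d/4$ and $k\le n^{1-2s/d-\gamma}$ for a fixed $\gamma>0$, the bound also holds with $\ell$ equal to a sufficiently large constant depending on $s,d,\gamma$.*

The second term is a weighted geometric mean of $k/n$ and $(\ell/n)^{2s/d}$. It is thus $O(\rho(n,k))$ if $s>d/4$, if $k\ge n^{1-2s/d+\gamma}$, or if $s=d/4$ and $k\le n^{1/2-\gamma}$. Together with the last statement of the theorem, this leaves a logarithmic loss only when $s\le d/4$ and $k=n^{1-2s/d+o(1)}$.

### 2.6. Lower bounds

In *Huber's model*, the records are i.i.d. from $(1-k/n)P+(k/n)Q$, with $P\in\mathcal P$ and $Q$ arbitrary. The proof of Theorem 2.3 uses only the expected number of arbitrary outliers, so it covers this model too.

**Theorem 2.4.** *Let $A\ge2$ and $\kappa\le1/8$, and let $\check\beta$ be any estimator.*

*(i) In the framework of Section 2.1, the supremum of $\mathbb E|\check\beta-\beta|_2$ over $\mathcal P$ and the contamination mechanisms is $\gtrsim\rho(n,k)+\pi_\alpha$. This holds even if the covariates are known to be uniform and the adversary may change only uncensored durations.*

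*(ii) In Huber's model, for every $\gamma>0$, the worst-case risk is at least $c_\gamma n^{-\gamma}\rho(n,k)$, with $c_\gamma>0$.*

For $s\ne d/4$, write $\rho_n=\rho(n,0)$. Theorems 2.3 and 2.4(i) show that the minimax risk stays of order $\rho_n$ **if and only if $k=O(1/\rho_n)$ and $\pi_\alpha=O(\rho_n)$**.

**Example 1.** Let $s=1$ and $d=3$. Efficient inference is possible with $o(\sqrt n)$ arbitrary outliers, although $s<d/2$.

**Example 2.** Let $s=1$ and $d=8$, so that $\rho_n\asymp n^{-1/3}$. About $n^{2/3}$ i.i.d. shifts are free, but only about $n^{1/3}$ arbitrary outliers. The third term of (2) dominates for $n^{1/3}\ll k\ll n^{3/4}$.

## 3. Computation and other functionals

### 3.1. Computation

For a discrete measure, (3) is the finite expression
$$\Phi(q)=\sum_t t\,q\{(t,1)\}\prod_{u<t}\big(1+\chi(\bar q(u))\,q\{(u,0)\}\big).$$
The estimators require its first three derivatives, integrals over cubes, and sums over pairs and triples within a cube. No optimization is involved. The constants have not been optimized, and we report no simulations. Adaptation to unknown $s$, or to unknown $k$ when $s\le d/4$, is not treated.

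### 3.2. Other functionals

The risk bounds for $\theta$ use only Assumption 2.1(3) and the regularity of $\Phi$, as defined in Appendix A.1. They therefore hold for $\int\Phi(p(x))\,dx$ for every regular $\Phi$.

One example is the average treatment effect with a bounded outcome $Y$ and a binary treatment $W$, when $p(x)$ gives mass at least $\kappa$ to each arm. Writing $q(g)=\int g\,dq$, take
$$\Phi(q)=q(1)\big\{\chi(q(W))\,q(WY)-\chi(q(1-W))\,q((1-W)Y)\big\}.$$
The laws used to prove Theorem 2.4 describe a two-valued outcome that is missing at random. Regard the missing subjects as controls with outcome zero. The lower bounds then apply to the treatment effect as well.

## Appendix A: The Kaplan–Meier functional and the asymptotic variance

### A.1. Regularity

Call $G:\mathcal M\to\mathbb R$ *regular* if it is infinitely Fréchet differentiable and, for each $j\ge0$:

* $\|D^jG(q)\|\le c_je^{c_j\|q\|}$ for some constant $c_j$;
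* $D^jG(q)$ is integration against a bounded measurable function on $\mathcal O^j$.

By Fubini's theorem, the second property lets us take expectations of independent random measures inside the arguments of $D^jG(q)$. Sums and products of regular functions are regular. So are derivatives of a regular function evaluated at directions $\nu$ or $\nu-q$, uniformly over $\nu$ in a bounded set. All functions below are obtained from (3) in these ways, and their explicit form makes them measurable in the data.

**Lemma A.1.** *The function $\Phi$ is regular. Under Assumption 2.1,*
$$\Phi(p(x))=D\Phi(p(x))[p(x)]=f(x)\,\mathbb E[T_i\mid X_i=x].$$

**Proof.** Differentiate the $j$th term of (3) in a direction $\nu$. This either replaces one integrating measure $q$ by $\nu$, or differentiates one factor $\chi$ and produces $\bar\nu(u)=\int1\{y>u\}\,d\nu$. Both operations give an integral against $\nu$.

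After $l$ differentiations there are at most $(2j+1)^l$ terms. In each, at least $j-l$ ordered variables are still integrated against $q$, and at most $l$ factors $\chi$ have been differentiated. The resulting kernel is therefore bounded by
$$c_l\,(2j+1)^l\,c^{\,j}\,(1+\|q\|)^{j+1}/(j-l)_+!\,.$$
Summing over $j$ proves regularity.

Fix $x$. Let $F$ and $G$ be the conditional laws of $T_i$ and $C_i$, with survival functions $\bar F$ and $\bar G$. At $q=p(x)$,
$$q(du,0)=f\bar F(u)\,G(du),\qquad q(dt,1)=f\bar G(t-)\,F(dt),\qquad \bar q(u)=f\bar F(u)\bar G(u).$$
For $u<1$ we have $\bar q(u)\ge\kappa$, so $\chi(\bar q(u))\,q(du,0)=G(du)/\bar G(u)$.

The sum of the iterated integrals over $u_1<\dots<u_j<t$ is the Peano series for the equation $y(t)=1+\int_{[0,t)}y\,dG/\bar G$ (Gill and Johansen, 1990). Its solution is $y(t)=1/\bar G(t-)$. Hence $\Phi(q)=f\int t\,F(dt)$.

Finally, $\Phi(\lambda q)=\lambda\Phi(q)$ for $\lambda$ near one. Differentiating in $\lambda$ gives $D\Phi(q)[q]=\Phi(q)$. ∎

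### A.2. The asymptotic variance and its estimation

For $z=(x,o)$, let $V(z)=D\Phi(p(x))[e_o]$. This function is bounded, and Lemma A.1 gives $\mathbb E[V(Z_i)\mid X_i]=\mathbb E[T_i\mid X_i]$. With $R_i=R(X_i)$, set
$$\Omega=\mathbb E\big[R_iR_i^\top\{V(Z_i)-R_i^\top\beta\}^2\big].$$
Along a path $(1+tg)p$ with bounded score $g$, the derivative of $\theta$ at $t=0$ is $\mathbb E[R_iV(Z_i)g(Z_i)]$. Thus $\Sigma^{-1}R_i\{V(Z_i)-R_i^\top\beta\}$ is the nonparametric influence function of $\beta$, and its variance $\Sigma^{-1}\Omega\Sigma^{-1}$ is the efficiency bound.

Put $\hat V(z)=\sum_ja_jD\Phi(\hat q_j(x))[e_o]$. Let $\hat V_i$ be its value at record $i$, under the relabelling for which $i\in I_1$. Define
$$\hat\Omega=\frac1n\sum_iR_iR_i^\top(\hat V_i-R_i^\top\hat\beta)^2,$$
where the sum runs over the retained records of the four folds.

## Appendix B: Some results on the pilots and the screening

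The kernel $\Pi_K$ satisfies $|\Pi_K|\lesssim K$ and vanishes unless its arguments share a $K$-cube. Put $p_K(x)=\int\Pi_K(x,x')p(x')\,dx'$. Apply Taylor's theorem to $x\mapsto\int g\,dp(x)$ and take the supremum over $|g|\le1$. This gives
$$\sup_x\|p_K(x)-p(x)\|\lesssim K^{-s/d}. \tag{6}$$

Let $N(x)$ count the indices in $I_0$ whose clean covariate lies in the $K_0$-cube of $x$. It is binomial with mean at most $An/K_0$. Since $K_0\lesssim n$, for every fixed $c$,
$$\Gamma(x)=\exp\{cK_0N(x)/n\}\quad\text{satisfies}\quad\sup_x\mathbb E\,\Gamma(x)^2\lesssim1. \tag{7}$$

A pilot need not be close to $p(x)$ in total variation. The next lemma shows that Taylor expansions can nevertheless be used in expectation. Chassagneux et al. (2022) prove related expansions for empirical measures.

**Lemma B.1.** *Let the records be i.i.d. and unscreened, with $f\le A$. For regular $G$, uniformly in $x$,*
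$$\Big|\sum_ja_j\,\mathbb EG(\hat q_j(x))-G(p_{K_0}(x))\Big|\lesssim\frac1n,\qquad \mathbb E\{G(\hat q_j(x))-G(p_{K_0}(x))\}^2\lesssim\frac{K_0}n .$$

**Proof.** Let $q=p_{K_0}(x)$ and $M=jm/J$. Write $\hat q_j(x)-q=S=M^{-1}\sum_{i=1}^M\zeta_i$. The $\zeta_i$ are i.i.d. and centred, with $\|\zeta_i\|\lesssim K_0$ and $\mathbb E\|\zeta_i\|^r\lesssim K_0^{r-1}$ for $r\ge1$.

We first show that, for fixed $l\ge1$ and all $t\in[0,1]$,
$$\big|\mathbb E\,D^lG(q+tS)[S,\dots,S]\big|\lesssim(K_0/n)^{\lceil l/2\rceil}. \tag{8}$$
Expand the $l$ arguments. Consider an index tuple in which $a$ indices occur once and $b$ indices occur more than once, so that $b\le l/2$.

If $i$ occurs once, deleting $t\zeta_i/M$ from the base point $q+tS$ makes the expectation zero, by independence and centring. We may therefore replace $D^lG(q+tS)$ by its mixed difference with respect to these $a$ deletions. That difference has norm $\lesssim\Gamma(x)\prod(\|\zeta_i\|/M)$, the product being over the $a$ indices.

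The indices in the tuple contribute a bounded factor to $\Gamma(x)$, and the other indices are independent of them. By (7), the expectation for this tuple is $\lesssim(K_0/M)^aK_0^{l-a-b}$. There are $O(M^{a+b})$ such tuples, each with weight $M^{-l}$. Their total is $\lesssim(K_0/M)^{l-b}$, which proves (8).

Now expand $G(q+S)$ to order $J-1$ with integral remainder. By (8), the expected remainder is $\lesssim n^{-\eta J/2}\le1/n$. For $1\le l<J$, the quantity $\mathbb E\,D^lG(q)[S,\dots,S]$ is a linear combination of
$$M(M-1)\cdots(M-b+1)/M^l,\qquad 1\le b\le l/2,$$
with coefficients that do not depend on $M$. It is thus a polynomial in $1/M$ of degree less than $J$ with no constant term. The weights $a_j$ cancel it, which gives the first bound.

For the second bound, apply (8) with $l=1$ to the regular function $\{G-G(q)\}^2$ and integrate over $t$. ∎

Call a set of records *admissible* if it respects all the screening limits.

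**Lemma B.2.** *Before the adversary acts, the sample is admissible with probability $1-O(1/n)$, for either choice of $\ell$ in Theorem 2.3.*

**Proof.** Shifts do not affect the covariates. The count in a $K$-cube is binomial with mean $\mu\le An/K$. For $t\ge6\mu$, it exceeds $t$ with probability at most $(e\mu/t)^t\le2^{-t}$. There are $O(n^2)$ cubes in all, so a union bound handles the limits that contain $5\log n$.

In the second case of Theorem 2.3, (5) gives $K_2\gtrsim n^{1+c}$ for some $c=c(s,d,\gamma)>0$. The probability that some $K_2$-cube has more than $\ell$ records is at most $K_2(An/K_2)^\ell$. This is $O(1/n)$ for $\ell\ge3/c$. ∎

**Lemma B.3.** *Suppose that $k'$ records of an admissible sample are replaced and the result is screened. Then $\hat\theta$ changes by $O(k'/n)$. Its second step version changes by $O(k'/n+k'K_2\ell/n^2)$.*

**Proof.** A cube causes a discard only when it is already full. The number of discards it causes is thus at most the number of outliers it contains. Hence at most $3k'$ records are discarded.

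Pass from the original sample to the screened one by at most $4k'$ deletions, followed by at most $k'$ insertions. Every intermediate sample is a subset of an admissible one. It therefore suffices to bound the effect of one deletion from an admissible sample.

Put $B_1=1+K_1\log n/n$ and $B_2=1+K_2\ell/n$. Since $K_1^2\asymp K_0K_2$ and $K_0\log^2n\lesssim n$, we have $B_1^2\lesssim B_2$. Admissibility gives the following bounds, for $r=1,2$ and every fold $I$:

* $\|\hat q_j(x)\|\lesssim1$, so the derivatives of $\Phi$ that we need are bounded;
* $\|\hat p_{K_r,I}(x)\|\lesssim B_r$;
* the norms of $\hat p_{K_r,I}$ and $\hat p_{\infty,I}$ integrate to $O(B_r/K_r)$ over any $K_r$-cube, and to $O(1/K_0)$ over any $K_0$-cube.

A deletion from $I_1$ changes the first direction of each derivative by $O(1/n)$ in integrated norm. Its effect is $O((B_2+B_1^2)/n)$.

A deletion from $I_2$ or $I_3$ changes one direction by $O(K_r/n)$ on one $K_r$-cube. Its effect is $O(B_2/n)$ on $U_2$ and $O(B_1^2/n)$ on $U_3$.

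A deletion from $I_0$ changes a pilot by $O(K_0/n)$ on one $K_0$-cube. The Lipschitz constant of the integrand with respect to the pilot integrates to $O((B_2+B_1^2)/K_0)$ over that cube.

In every case the effect is $O(B_2/n)$. For $U_1$ alone, the factors $B_r$ do not occur. ∎

## Appendix C: Proofs

We treat one coordinate $w$ of $R$ at a time, and write $\theta$ and $U_r$ for the corresponding coordinates.

### C.1. Proof of Theorems 2.1 and 2.3

We first analyse the unscreened estimator on the i.i.d. sample, before the adversary acts.

*Bias.* Suppose first that there are no shifts. By independence of the folds, the conditional mean of $U(\hat q_j)$ given the pilot fold is $\int w(x)G_x(\hat q_j(x))\,dx$, where
$$\begin{aligned}G_x(q)={}&\Phi(q)+D\Phi(q)[p-q]+\tfrac12D^2\Phi(q)[2p-p_{K_2}-q,\ p_{K_2}-q]\\&+\tfrac16D^3\Phi(q)[3p-2p_{K_1}-q,\ p_{K_1}-q,\ p_{K_1}-q].\end{aligned}$$
Here $p$, $p_{K_1}$ and $p_{K_2}$ are evaluated at $x$. The functions $G_x$ are regular, uniformly in $x$. Lemma B.1 gives
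$$\mathbb E\sum_ja_jU(\hat q_j)=\int w\,G_x(p_{K_0}(x))\,dx+O(1/n). \tag{9}$$

Put $\Delta_r=p-p_{K_r}$. Since derivatives are symmetric, at $q=p_{K_0}$ the directions in the last two terms of $G_x$ combine as
$$(\Delta_0+\Delta_2)(\Delta_0-\Delta_2)=\Delta_0^2-\Delta_2^2,\qquad(\Delta_0+2\Delta_1)(\Delta_0-\Delta_1)^2=\Delta_0^3-3\Delta_0\Delta_1^2+2\Delta_1^3 .$$
Compare with the third-order Taylor expansion of $\Phi(p)$ at $p_{K_0}$, and use (6):
$$|G_x(p_{K_0})-\Phi(p)|\lesssim K_0^{-4s/d}+K_2^{-2s/d}+K_0^{-s/d}K_1^{-2s/d}\lesssim K_2^{-2s/d}.$$
The last step uses $K_1^2\asymp K_0K_2$ and $K_2\lesssim K_0^2$. The latter follows from $\eta\le4s/(4s+d)$.

With shifts, $p$ becomes a function $p^\alpha$ with the same covariate density, and $\int\|p^\alpha-p\|\,dx\le2\pi_\alpha$. Equation (9) holds for $p^\alpha$, because Lemma B.1 needs no smoothness. The integrand in (9) is Lipschitz in $(p,p_{K_0},p_{K_1},p_{K_2})$ on bounded sets, and the projections are bounded on $L^1$. The mean therefore moves by $O(\pi_\alpha)$.

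*Variance of the conditional mean.* Deleting record $i$ changes a pilot by $O(K_0/n)$ on a cube of volume $1/K_0$. It thus changes $\int wG_x(\hat q_j)\,dx$ by $O(\Gamma(X_i)/n)$. Record $i$ contributes only a bounded factor to $\Gamma(X_i)$. The Efron–Stein inequality and (7) then give a variance of order $1/n$.

*Conditional variance.* Fix the pilot fold and expand the directions in $U$. Apart from a constant, we obtain a bounded number of multi-sample U-statistics of orders $r\le3$. Their kernels satisfy
$$|h(z_1,\dots,z_r)|\lesssim\Gamma(x_1)\,K^{r-1}\,1\{x_1,\dots,x_r\text{ share a }K\text{-cube}\},$$
where $K\in\{K_1,K_2\}$, and $K=K_1$ if $r=3$.

Integrating out all but $b$ variables gives the same bound with $b$ in place of $r$. The second moment of that projection is $\lesssim K^{b-1}\int\Gamma^2dx$. By the Hoeffding decomposition and (7), the expected conditional variance is
$$\lesssim\frac1n+\frac{K_2}{n^2}+\frac{K_1^2}{n^3}\lesssim\frac1n+\frac{K_2}{n^2}.$$

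*Conclusion.* Averaging over the relabellings and truncating preserve these bounds. On an admissible sample the screening does nothing, so Lemma B.3 bounds the effect of the adversary. The complementary event contributes $O(1/n)$, by Lemma B.2 and the truncation. The expected error for $\theta$ is therefore
$$\lesssim K_2^{-2s/d}+\frac1{\sqrt n}+\frac{\sqrt{K_2}}n+\frac kn+\frac{kK_2\ell}{n^2}+\pi_\alpha . \tag{10}$$

If the maximum in (5) is attained by $K_0$, the third and fifth terms are dominated by the second and fourth. Otherwise they are $O(K_2^{-2s/d})$. In both cases,
$$K_2^{-2s/d}\lesssim n^{-4s/(4s+d)}+(k\ell/n^2)^{2s/(2s+d)}.$$
The matrix $\hat\Sigma$ has expected error $O(n^{-1/2}+k/n)$ and a bounded inverse. This proves Theorem 2.3.

For Theorem 2.1, keep only the first two terms of $G_x$. The Taylor remainder is then $O(K_0^{-2s/d})$, and only U-statistics of order one occur. Conclude with the first bound of Lemma B.3. ∎

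### C.2. Proof of Theorem 2.2

The total number of outliers of both kinds is $o_P(\sqrt n)$. By Lemmas B.2 and B.3, we may work with the clean, unscreened sample.

Let $G_x(q)=\Phi(q)+D\Phi(q)[p(x)-q]$, and let $P$ denote integration over a fresh record. Then
$$\sum_ja_jU_1(\hat q_j)=F+\frac1m\sum_{i\in I_1}\big\{w(X_i)\hat V(Z_i)-P(w\hat V)\big\},\qquad F=\sum_ja_j\int wG_x(\hat q_j)\,dx.$$
By Lemma B.1 and (6), $\sup_z\mathbb E\{\hat V(z)-V(z)\}^2\to0$. Conditioning on the pilot fold, we may replace $\hat V$ by $V$ in the sum, at a cost $o_P(n^{-1/2})$. Also, $P(wV)=\theta$ and
$$\mathbb EF=\theta+O(K_0^{-2s/d}+1/n)=\theta+o(n^{-1/2}).$$

It remains to show that $\operatorname{Var}F=o(1/n)$. Let $\hat q_j^{(i)}$ be the pilot with the summand of record $i$ deleted. This deletion changes the $j$th integral by
$$\frac{J}{jm}\int w(x)\,\Pi_{K_0}(x,X_i)\,DG_x(\hat q_j^{(i)}(x))[e_{O_i}]\,dx+O\big(\Gamma(X_i)K_0/n^2\big).$$
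The function $q\mapsto DG_x(q)[e_o]=D^2\Phi(q)[p(x)-q,e_o]$ is regular, and its value at $p_{K_0}(x)$ is $O(K_0^{-s/d})$. By Lemma B.1, its value at $\hat q_j(x)$ tends to zero in $L^2$, uniformly in $(x,o)$. The same holds at $\hat q_j^{(i)}(x)$, which is within $O(K_0/n)$ of $\hat q_j(x)$.

Since $\hat q_j^{(i)}$ is independent of $Z_i$, the Cauchy–Schwarz inequality shows that the displayed change has second moment $o(n^{-2})$. The Efron–Stein inequality gives $\operatorname{Var}F=o(1/n)$.

Averaging over the four relabellings yields, in vector form, $\hat\theta=n^{-1}\sum_iR_iV(Z_i)+o_P(n^{-1/2})$. The truncations are inactive with probability tending to one. Therefore
$$\hat\beta-\beta=\Sigma^{-1}\frac1n\sum_iR_i\{V(Z_i)-R_i^\top\beta\}+o_P(n^{-1/2}),$$
and the central limit theorem applies.

On the clean sample, $n^{-1}\sum_i\{\hat V_i-V(Z_i)\}^2\to0$ in probability, so $\hat\Omega$ is consistent there. On admissible samples the $\hat V_i$ are bounded, and one deletion changes $O(n/K_0)$ of them, each by $O(K_0/n)$. The outliers thus change $\hat\Omega$ by $o_P(1)$. ∎

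### C.3. Proof of Theorem 2.4(i)

Let $X_i$ be uniform, $T_i\in\{1/2,1\}$ and $C_i\in\{0,1\}$. The possible outcomes are $(0,0)$, $(1/2,1)$ and $(1,1)$, always listed in this order. Every positive probability vector on these outcomes arises from independent $T_i$ and $C_i$.

Because (1) has an intercept, $\mathbb ET_i=(1,\frac12,\dots,\frac12)\beta$. We use the standard reduction to testing. Suppose that $\mathbb ET_i$ is separated by $\Delta$ between two priors, and that the resulting laws of the observed data are within total variation distance $1/2$. Then the minimax risk is $\gtrsim\Delta$.

*The terms $n^{-1/2}$, $\pi_\alpha$ and $k/n$.* Compare $P_0=(\frac12,\frac14,\frac14)$ with $P_b=(\frac12,\frac14-b,\frac14+b)$, where $0\le b\le1/8$. Their means differ by $b$.

The Kullback–Leibler divergence between the samples is $O(nb^2)$, which gives the term $n^{-1/2}$. Moving $T_i$ from $1/2$ to $1$ on an event of probability $2b$ turns $P_0$ into $P_b$, which gives $\pi_\alpha$. The adversary can make the same change among the uncensored records, altering $nb$ of them on average. Taking $b=k/(8n)$ and using Markov's inequality gives $k/n$.

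*Two priors.* The following family is of the type used by Robins et al. (2009). Fix a smooth function $B\ne0$ supported inside the unit cube, with $|B|\le1$ and $\int B=0$. Take $M\ge n$ equal cubes, and let $B_c$ be the rescaled copy of $B$ on cube $c$. With independent uniform signs $\lambda_c$, put
$$u=a\sum_c\lambda_cB_c,\qquad a=c_0M^{-s/d}.$$
For $\sigma=\pm1$, let the outcome probabilities at $x$ be
$$\Big(\tfrac12-2u,\ \ \tfrac14+(1-\sigma)u,\ \ \tfrac14+(1+\sigma)u\Big). \tag{11}$$
For a sufficiently small $c_0\le1/16$, these laws belong to $\mathcal P$. Since $\int u=0$,
$$\mathbb ET_i=\frac34+\sigma\int\frac{u}{1+4u}=\frac34-\sigma\int\frac{4u^2}{1+4u}.$$
The two priors are thus separated by $\Delta\gtrsim a^2$.

The density of (11) with respect to $P_0$ is $1+4ug_\sigma$, where $g_\sigma=(-1,1-\sigma,1+\sigma)$. Given the covariates, the cubes are independent under each mixture. In a cube with $N$ records, the mixture density $m_\sigma$ is the average over $\lambda=\pm1$ of $\prod_i\{1+4a\lambda B_c(X_i)g_\sigma(O_i)\}$. The linear term cancels, so
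$$|m_\sigma-1|\le64a^22^N1\{N\ge2\}. \tag{12}$$
Since $M\ge n$, we also have
$$\mathbb E[4^N1\{N\ge2\}]\le\sum_{j\ge2}\frac{(4n/M)^j}{j!}\lesssim\frac{n^2}{M^2}. \tag{13}$$

*The term $n^{-4s/(4s+d)}$.* This term matters only if $s\le d/4$. Bound the Kullback–Leibler divergence in each cube by the chi-square divergence. By (12) and (13), each mixture has divergence $O(a^4n^2/M)$ from the sample under $P_0$. For $M\asymp n^{2d/(4s+d)}$, this is $O(c_0^4)$. Pinsker's inequality gives the lower bound $a^2\asymp n^{-4s/(4s+d)}$.

*The interaction term.* It vanishes for $k=0$ and is at most $k/n$ for $k\ge n^{1-2s/d}$. So let $1\le k\le n^{1-2s/d}$, and put $M_*=(n^2/k)^{d/(2s+d)}\ge n$. Take $M\asymp M_*$ with $M\ge M_*$.

Give the two mixtures the same covariates. By (11), the joint law of the censoring indicators does not depend on $\sigma$, so we can give them the same indicators as well. Conditionally on these, couple the durations maximally within each cube.

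Given the covariates, the probability of a disagreement in a cube equals the total variation distance between its two outcome laws. A disagreement affects at most $N$ records. By (12) and (13), the expected number of differing records is
$$\lesssim Ma^2\,\mathbb E[N2^N1\{N\ge2\}]\lesssim a^2n^2/M\le c_0^2k .$$
For small $c_0$, at most $k$ records differ with probability at least $1/2$.

Under $\sigma=+1$, the adversary draws the coupled sample given the clean one. It substitutes this sample whenever at most $k$ changes are needed. Under $\sigma=-1$, it does nothing. The two observed mixtures are then within total variation distance $1/2$, and only uncensored durations have been changed. The risk is $\gtrsim a^2\asymp(k/n^2)^{2s/(2s+d)}$. ∎

### C.4. Proof of Theorem 2.4(ii)

The first two terms of (2) need no contamination. For the last term, note that $\max(P_0,P_b)/(1+b)$ is a contamination of both $P_0$ and $P_b$ at a level below $b$.

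It remains to treat the interaction term for $1\le k\le n^{1-2s/d}$. We match moments of Poisson mixtures, a device used for instance by Wu and Yang (2016). Put $t=n^{-\gamma d/(2s)}$. Use the priors (11) with $M\asymp M_*/t$ and $M\ge8M_*/t$. Then
$$a^2\asymp n^{-\gamma}(k/n^2)^{2s/(2s+d)}.$$
Fix an integer $D$, depending only on $\gamma,s,d$, such that $Mt^{D+1}\to0$. Constants may now depend on $D$.

*Clean intensities.* Consider a Poisson process whose intensity is $2n$ times the clean law. On cube $c$, take as reference measure the product of the uniform probability and $P_0$. The intensity has density
$$\nu_y=y_0+y_1B_cg_++y_2B_cg_- .$$
With $\mu=2n/M\le t/4$, the coefficient vector is $y=\mu(1,4a\lambda_c,0)$ under $\sigma=+1$, and $y=\mu(1,0,4a\lambda_c)$ under $\sigma=-1$. For a monomial in $y$ of degree $l$, the two expectations agree if $l\le1$. Otherwise they differ by at most $16a^2\mu^l$.

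*Contaminated intensities.* Independently in each cube, with probability $\varrho=c_1a^2\mu^2/t^2$, replace $y$ by $tW$. Here $W$ has a density $h_\sigma$ on the box $[1,2]\times[-\frac18,\frac18]^2$. Since $\nu_{tW}\ge t/2\ge2\mu$, this only adds intensity.

Take $h_+$ uniform. Choose $h_--h_+$ to be the polynomial of degree at most $D$ for which all moments of the final coefficient vector up to degree $D$ agree under the two priors. This polynomial must have integral zero. Its other prescribed moments are bounded by
$$\max_{2\le l\le D}16a^2(\mu/t)^l/\varrho=16/c_1 .$$
The map from polynomials of degree at most $D$ to their moments on the box is a linear bijection. Hence $h_-$ is a probability density once $c_1$ is large enough.

Now take $c_0$ small. Then $\varrho\le1$, and the expected total mass added is at most
$$2tM\varrho=\frac{8c_1a^2n^2}{Mt}\le c_1c_0^2k\le k/10 .$$
With probability at least $0.9$, the added mass is at most $k$. The normalized intensity is then a Huber contamination of the clean law at a level at most $k/n$.

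*Indistinguishability.* In one cube, a configuration $z_1,\dots,z_j$ has density $e^{-y_0}\prod_i\nu_y(z_i)/j!$. Expand the exponential. The terms of total degree at most $D$ in $y$ have equal expectations under the two priors. Since $\nu_y\ge0$ has mass $y_0\le2t$, the remaining terms have total $L^1$ norm at most
$$\sum_{l>D}(4t)^l/l!\lesssim t^{D+1}.$$
The cubes are independent, so the two mixed processes are at total variation distance $O(Mt^{D+1})=o(1)$.

With probability tending to one, the process has at least $n$ points. Given the intensity and the number of points, $n$ of them chosen at random are i.i.d. from the normalized intensity. Apply $\check\beta$ to them, and guess $\sigma$ by comparing $(1,\frac12,\dots,\frac12)\check\beta$ with $3/4$.

Under one of the two priors, this guess is wrong with probability at least $1/2-o(1)$. With probability at least $0.4-o(1)$, it is wrong while the sample is a valid one from Huber's model. A wrong guess implies $|\check\beta-\beta|_2\gtrsim a^2$, which completes the proof. ∎

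## References

Acharya, J., Sun, Z. and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. *ICML*.

Akritas, M. G. (1996). On the use of nonparametric regression techniques for fitting parametric regression models. *Biometrics* 52.

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Berkeley.

Beyhum, J. and Van Keilegom, I. (2021). Robust censored regression with $\ell_1$-norm regularization. arXiv:2110.01923.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing. *FOCS*.

Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.* 32.

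Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.* 10.

Čížek, P. and Čížková, V. (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18.

Heller, G. (2007). Smoothed rank regression with censored data. *J. Amer. Statist. Assoc.* 102.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Locatelli, I., Marazzi, A. and Yohai, V. J. (2011). Robust accelerated failure time regression. *Comput. Statist. Data Anal.* 55.

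Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Passeggeri, R. and Reid, N. (2022). A universal robustification procedure. arXiv:2206.06998.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *Int. J. Biostat.* 3.

Salibian-Barrera, M. and Yohai, V. J. (2008). High breakdown point robust regression with censored data. *Ann. Statist.* 36.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* 45.

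Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.* 119.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
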